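# Optimal RKHS-Norm Rates for Differentially Private Online Learning, and a Saturation Caused by Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Online kernel regression is studied under pure ε-differential privacy, with an arbitrary unknown input distribution and with the error measured in the norm of the reproducing kernel Hilbert space. A one-pass algorithm is constructed whose whole output sequence is private, in either the central or the local model. For source exponent $r>0$ and kernel exponent $0<s<2$, outside two critical cases, its error after $t$ samples is with confidence $1-\delta$ at most

$$C\Big(t^{-\frac{r}{2r+1+s/2}}+N^{-\min\{\frac r{r+1},\,\frac{2r}{2r+1+s},\,\frac1s\}}\Big)\ln\frac2\delta .$$

Here $N=t\epsilon$ in the central model and $N=\sqrt t\,\epsilon$ in the local model. For Sobolev kernels a lower bound matches this rate up to a constant. The exponent $1/s$ reveals a saturation that affects every private algorithm and is absent without privacy.

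## Keywords

Online Learning, Differential Privacy, Local Privacy, Error Decomposition, Minimax Rate, Saturation

## 1. Introduction

An online kernel algorithm reads each sample once and corrects its current function by a gradient step. Without privacy, its convergence in the norm of the reproducing kernel Hilbert space (RKHS) is well understood [2] [3] [4], and the minimax rates are known [5]. Nie and Wang [1] sought such a result under differential privacy [6]. They add a Laplace variable to the iterate, and their main theorem states an RKHS error of order $t^{-c}/\delta$, for any $0<c<1/2$, with confidence $1-\delta$. They ask whether $1/\delta$ can be replaced by $\ln(2/\delta)$.

Their formulation needs two repairs. First, a scalar perturbation leaves every difference $f_t(x)-f_t(x')$ unprotected, so another mechanism is required. Second, membership of the regression function in the RKHS gives no uniform rate in that norm. Section 5 shows that both a source condition and a condition on the kernel are needed.

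The closest work on private kernel regression is that of Lee, Park and Ahn [7], who obtain minimax excess risk bounds for a batch method under approximate privacy. Their method, like that of [8], uses Gaussian process paths, which lie outside an infinite-dimensional RKHS. Pure privacy for functional summaries is treated in [9], and locally private kernel ridge regression in [10]. Cai, Chakraborty and Vuursteen [11] determine $L^2$ and pointwise rates up to logarithms for the uniform design. Chen, Li, Rakhlin and Simchi-Levi [12] allow general designs in linear regression, with bounds that match up to powers of the dimension. They also show that dimension-free private estimators must be improper. These results do not give the RKHS-norm rate for an unknown design.

In this paper that rate is found for both central and local pure privacy, without logarithmic loss outside two critical cases (Theorems 2 and 3). It is attained in one pass with the factor $\ln(2/\delta)$ requested in [1]. To our knowledge, the saturation contained in the rate is also new.

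The tools come from earlier work. Private running sums on a tree are due to [13] [14] and were used for gradients in [15]. Geometric privacy budgets on a tree appear in [16]. Soft thresholding [17] was combined with private wavelet coefficients in [18] and applied to accumulated gradients in [19]. Iterate averaging is from [20], and the confidence level is raised by the devices of [21] [22]. The lower bounds use the van Trees inequality [23] with private information bounds in the manner of [11] [24] [25]. The two main new steps are a self-bounding estimate for thresholded gradient sums (Lemma 4) and a lower bound in which the design moves the regression function through the source condition.

## 2. Fundamental Principles

Let $X$ be a compact metric space and $K$ a Mercer kernel with $K(x,x)\le1$. Its RKHS is $\mathcal H_K$, so that $\|f\|_\infty\le\|f\|_K$. Samples $z_t=(x_t,y_t)$, $t\ge1$, are drawn independently from a measure $\rho$ on $X\times[-1,1]$, with marginal $\rho_X$ and regression function $f_\rho$. Define on $\mathcal H_K$

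$$Lf=\int_X f(x)K_x\,d\rho_X(x).$$

Then $0\le L\le \mathrm{Id}$, and the $L^2(\rho_X)$ norm is $\|f\|_\rho=\|L^{1/2}f\|_K$. For $r>0$, let $\mathcal P_r$ be the class of all $\rho$ satisfying the source condition

$$f_\rho=L^rg,\qquad \|g\|_K\le1. \tag{1}$$

The function $f_\rho$ is always identified with this element of $\mathcal H_K$. Nothing else is assumed about $\rho_X$. Other bounds on $K$, $y$ and $g$ reduce to these by scaling.

**Definition 1** *Let $0<s<2$ and $\beta=1/s-1/2$. The kernel has exponent $s$ if there are measurable functions $\varphi=(\varphi_\nu)_{\nu\in\Lambda}$, a partition of $\Lambda$ into levels $\Lambda_0,\Lambda_1,\dots$, and a linear operator $S:\ell^2(\Lambda)\to\mathcal H_K$ such that, for all $x$ and $j$,*

$$K_x=S\varphi(x),\qquad \|S\|\le c_K,\qquad \#\Lambda_j\le c_K2^j,\qquad \sum_{\nu\in\Lambda_j}|\varphi_\nu(x)|\le2^{-\beta j}. \tag{2}$$

This holds whenever $X\subset\mathbb R^d$ and $\mathcal H_K$ embeds continuously in the restriction to $X$ of the Sobolev space $H^{d/s}(\mathbb R^d)$. Indeed, take a compactly supported wavelet Riesz basis of that space [26]. At scale $2^{-l}$, $O(2^{ld})$ wavelets meet $X$, they have bounded overlap, and their size is $O(2^{-\beta ld})$. Put them in $\Lambda_{ld}$ and rescale by a constant. Then take for $S^*$ the map sending $f$ to the coefficients of its minimal-norm extension. Thus Matérn kernels are covered, and Gaussian and polynomial kernels have every exponent $s$.

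In Sections 2–4, (2) is assumed, and $\lesssim$ hides constants depending only on $r,s,c_K$.

**Lemma 1** *For every $\rho_X$ and $u\ge1$, the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $L$ satisfy $\sum_k\min\{1,u\mu_k\}\lesssim u^{s/2}$.*

*Proof.* Let $P$ be the orthogonal projection onto the image under $S$ of the levels $0,\dots,j$. Its rank is $\lesssim2^j$. The eigenvalues beyond this rank sum to at most $\int\|(\mathrm{Id}-P)K_x\|_K^2\,d\rho_X\lesssim2^{-2\beta j}$. Hence the sum is $\lesssim 2^j+u2^{-2\beta j}$. Take $2^j\asymp u^{s/2}$. □

**Definition 2** *An algorithm is centrally $\epsilon$-private if changing any one sample changes the probability of any event concerning its entire output sequence by a factor of at most $e^\epsilon$. It is locally $\epsilon$-private if it sees each $z_t$ only through a message $O_t$, generated from $z_t$ and the earlier messages, such that*

$$\Pr\{O_t\in\mathcal O\mid z_t=z,\,O_{<t}\}\le e^\epsilon\Pr\{O_t\in\mathcal O\mid z_t=z',\,O_{<t}\}$$

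*for all $z,z'$ and measurable $\mathcal O$. Public randomness may be included as $O_0$.*

Throughout, $0<\epsilon\le1$. Put $N_n=n\epsilon$ in the central model and $N_n=\sqrt n\,\epsilon$ in the local model. The target rate is

$$\psi(n)=n^{-\frac r{2r+1+s/2}}+N_n^{-\theta},\qquad \theta=\min\Big\{\frac r{r+1},\frac{2r}{2r+1+s},\frac1s\Big\}. \tag{3}$$

Let $\chi=(s+1)/2-r(s-1)$. The minimum in (3) is its first entry if $s<1$, its second if $s>1$ and $\chi>0$, and its third if $\chi<0$. In Sections 3 and 4 we assume $s\ne1$ and $\chi\ne0$, and set

$$\gamma=\tfrac14\min\{1,r,\beta,|s-1|,|\chi|\},\qquad c_\gamma=\tfrac12(1-2^{-\gamma}).$$

## 3. Differential Privacy Analysis

A single *run* on $n$ consecutive samples is described first. The online algorithm is then assembled from runs.

Write $N=N_n$ and $\alpha=\psi(n)$. Let $\alpha_0\in(0,1)$ be a sufficiently small constant depending on $r,s,c_K$. If $\alpha>\alpha_0$, the run returns $0$. Otherwise let $T=2^A$ be the largest power of two not exceeding $\alpha^{-1/r}$. By (3),

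$$\alpha\le T^{-r}\le2^r\alpha,\qquad \frac{T^{1+s/2}}n\le\alpha^2,\qquad \frac1N\le\min\{\alpha^{1+\frac1r},\alpha^{1+\frac{1+s}{2r}},\alpha^s\}. \tag{4}$$

**Steps.** The steps $i=1,\dots,2T-1$ are grouped into stages $B_a=\{2^a,\dots,2^{a+1}-1\}$, $0\le a\le A$. Each step of stage $a$ reads $m_a$ new samples, where

$$m_a=\lfloor c_\gamma n\omega_a2^{-a}\rfloor,\qquad \omega_a=2^{-\gamma\min\{a,A-a\}}.$$

At most $n$ samples are used, since $\sum_a\omega_a\le1/c_\gamma$. Also $\omega_a2^{-a}\ge1/T$ and $n/T\ge\alpha^{-2}$. So for small $\alpha_0$,

$$m_a\gtrsim n\omega_a2^{-a}\ge n/T. \tag{5}$$

Let $\mathrm{cl}_\tau$ denote clipping to $[-\tau,\tau]$. Given the iterate $f_i$, the update direction at step $i$ is

$$u_i=\frac1{m_a}\sum_{(x,y)\text{ in step }i}\mathrm{cl}_3\big(y-f_i(x)\big)\varphi(x).$$

**Nodes.** A *node* $I$ of stage $a$ and depth $h\in\{0,\dots,a\}$ is one of the $2^h$ consecutive intervals of length $\ell=2^{a-h}$ that partition $B_a$. For $i\in B_a$, binary expansion gives a partition $\Pi(i)$ of $\{1,\dots,i-1\}$. It consists of $B_0,\dots,B_{a-1}$ and nodes of distinct depths in $B_a$. A node of positive depth belongs to $\Pi(i)$ for at most $\ell$ values of $i$. Define

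$$\sigma_I=\frac{2^{a+\gamma h}}{N\omega_a},\qquad R_I=\sqrt\ell\,2^{-ar}.$$

If $s<1$, set $j_I=0$ and let $\Theta_I$ be the identity.

If $s>1$, set $j_I=\lceil\log_2(R_I/\sigma_I)\rceil$. By (4), $N\ge T^{r+(1+s)/2}$, and hence $N\omega_a\ge2^{a(r+(1+s)/2)}$. Therefore

$$2^{j_I}\ge R_I/\sigma_I\ge2^{as/2-h(1/2+\gamma)}\ge\ell^{s/2}\ge1. \tag{6}$$

In this case $\Theta_I$ leaves the levels $j\le j_I$ unchanged. On each coordinate of a level $j>j_I$ it applies the soft threshold

$$u\mapsto u-\mathrm{cl}_{\tau_{I,j}}(u),\qquad \tau_{I,j}=\sigma_I2^{-\beta j+2\gamma(j-j_I)}.$$

**Perturbation.** Let $P_J$ keep only the levels $j\le J=\lceil\beta^{-1}\log_2n\rceil$. Let $\xi_I$ have independent centered Laplace coordinates on these levels, with scale $6\cdot2^{-\beta j}/\epsilon_{I,j}$ on level $j$, where

$$\epsilon_{I,j}=c_\gamma^2\,\epsilon\,2^{-\gamma h-\gamma|j-j_I|}.$$

All noise vectors are independent. When node $I$ ends, the learner forms

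$$U_I=P_J\sum_{i\in I}u_i+b_I.$$

In the central model, $b_I=\xi_I/m_a$. In the local model, a sample $(x,y)$ of step $i$ reports, for each node $I\ni i$, the vector $\mathrm{cl}_3(y-f_i(x))P_J\varphi(x)$ plus its own copy of $\xi_I$. Then $U_I$ is the sum of the reports for $I$ divided by $m_a$, which defines $b_I$.

The iterates and the output of the run are

$$f_i=\sum_{I\in\Pi(i)}S\,\Theta_I(U_I),\qquad \bar f=\frac1T\sum_{i\in B_A}f_i. \tag{7}$$

Without clipping, truncation, noise and thresholds, this is mini-batch online gradient descent started from $f_1=0$.

**The online algorithm.** The stream is cut into epochs of lengths $n=1,2,4,\dots$. Let $C_0\ge1$ be the constant in Lemma 5 below, and let $c_r=(1-2^{-1/r})/8$. In an epoch of length $n$, put

$$\Delta_l=6C_0c_r^{-1}2^l\psi(n),\qquad n_l=\lfloor c_rn2^{-l(1+1/r)}\rfloor,$$

and let $l_*$ be the first $l\ge0$ with $\Delta_l\ge1$.

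For each $l<l_*$, perform $8\cdot2^l$ runs, each on $n_l$ new samples. This uses at most $n$ samples in total. Among the outputs for a given $l$, let $F_l$ be one that is the center of a smallest closed ball containing more than half of them.

Set $G_{l_*}=0$. For $l=l_*-1,\dots,0$, let $G_l$ be the projection of $F_l$ onto the ball in $\mathcal H_K$ with center $G_{l+1}$ and radius $\Delta_{l+1}$. At time $t$, the output $f_{t,\mathcal A}$ is the function $G_0$ of the last completed epoch. The algorithm uses neither $\rho_X$, nor $\delta$, nor a time horizon.

**Theorem 1** *The central version is centrally $\epsilon$-private, even if all $U_I$ and all iterates are published. The local version is locally $\epsilon$-private.*

*Proof.* A sample belongs to at most one step $i$ of one run, and $i$ lies in one node of each depth. Fix all the values $U_I$ of that run, which fixes all its iterates. Replacing the sample then changes only $u_i$. By (2), level $j$ of $m_au_i$ changes by at most $6\cdot2^{-\beta j}$ in $\ell^1$.

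In the central model, the joint density of the $U_I$ is the product of their conditional Laplace densities, taken in order of completion. Its logarithm therefore changes by at most

$$\sum_{I\ni i}\sum_j\epsilon_{I,j}\le c_\gamma^2\epsilon\cdot\frac1{2c_\gamma}\cdot\frac1{c_\gamma}\le\epsilon.$$

Other runs use other samples and independent noise, and all outputs are functions of the $U_I$. In the local model, the same sum bounds the log density ratio of a sample's message given the earlier messages. □

## 4. Error Analysis

Fix $\rho\in\mathcal P_r$ and a run with $\alpha\le\alpha_0$. For a random vector $Z$ write $[Z]_p=(\mathbb E\|Z\|^p)^{1/p}$, and let $q=\max\{2,4/r\}$. For each fixed $p\ge2$ and $\nu\in\Lambda_j$, (5) gives

$$[b_{I,\nu}]_p\lesssim_p\sigma_I2^{-\beta j+\gamma|j-j_I|}. \tag{8}$$

In the local model this uses the Marcinkiewicz–Zygmund inequality: a sum of at most $n$ independent standard Laplace variables has $L^p$ norm $O_p(\sqrt n)$. From here on the two models are treated together.

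Let $Q=\mathrm{Id}-L$. By the spectral theorem, for $c>0$ and integers $k\ge0$,

$$\|L^cQ^k\|\le C_c(k+1)^{-c}. \tag{9}$$

Let $\zeta_i$ be $u_i$ minus its conditional mean given the samples of earlier steps and all the noise. Define

$$e_i=f_i-\sum_{l<i}Su_l,\qquad W_i=\sum_{l<i}Q^{i-1-l}S\zeta_l,\qquad v_i=\sum_{l<i}Q^{i-1-l}e_l.$$

Let $i_*$ be the first step with $\|f_i\|_K>2$, with $i_*=\infty$ if there is none. For $l<i_*$ clipping is inactive, so $Su_l=L(f_\rho-f_l)+S\zeta_l$. Thus

$$f_{l+1}-f_\rho=Q(f_l-f_\rho)+S\zeta_l+e_{l+1}-e_l.$$

Since $v_{i+1}=Qv_i+e_i$ and $e_1=0$, induction gives the error decomposition

$$f_i-f_\rho=-Q^{i-1}f_\rho+W_i+(v_{i+1}-v_i),\qquad i\le i_*. \tag{10}$$

Its terms are the initial error, the sample error and the privacy error. The first is controlled by (1) and (9). For the second we use the following consequence of [27, Theorem 4.1].

**Lemma 2** *Let $d_k$ be martingale differences in a separable Hilbert space, with $\|d_k\|\le B$ and $\sum_k\mathbb E_{k-1}\|d_k\|^2\le V$ almost surely. Then $[\sum_kd_k]_q\le C_q(\sqrt V+B)$ for $q\ge2$.*

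**Lemma 3** *For every step $i$ and every node $I$ of length $\ell$,*

$$[W_i]_q\lesssim\alpha,\qquad \Big[L^{1/2}\sum_{i\in I}W_i\Big]_q\lesssim\sqrt\ell\,\alpha.$$

*If $s>1$, the part $\zeta_I^+$ of $\sum_{i\in I}\zeta_i$ on the levels $j>j_I$ satisfies $[\zeta_I^+]_q\lesssim\alpha(\ell/T)^{s/4}$.*

*Proof.* Apply Lemma 2 sample by sample and use (5). For deterministic operators $M_l$ this gives

$$\Big[\sum_lM_l\zeta_l\Big]_q\lesssim\Big(\frac Tn\sum_l\int\|M_l\varphi\|^2d\rho_X\Big)^{1/2}+\frac Tn\sup_{l,x}\|M_l\varphi(x)\|. \tag{11}$$

For $M_l=Q^{i-1-l}S$, $l<i$, the sum of integrals is $\sum_l\operatorname{tr}(Q^{2(i-1-l)}L)\le\sum_k\min\{1,2T\mu_k\}$. Lemma 1 and (4) give the first bound.

For the second bound take $M_l=L^{1/2}p_l(L)S$, where $p_l(\mu)=\sum_{i\in I,\,i>l}(1-\mu)^{i-1-l}$. We have

$$p_l(\mu)\le\min\{\ell,1/\mu\},\qquad \sum_lp_l(\mu)\le\ell\min\{2T,1/\mu\}.$$

Hence $\sqrt\mu\,p_l(\mu)\le\sqrt\ell$ and $\sum_l\mu^2p_l(\mu)^2\le\ell\min\{1,2T\mu\}$. The bound follows as before.

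For the last bound, let $M_l$, $l\in I$, project onto the levels $j>j_I$. By (2) and (6), $\|M_l\varphi(x)\|\lesssim2^{-\beta j_I}\le\ell^{s/4-1/2}$. So (11) is $\lesssim(T\ell^{s/2}/n)^{1/2}\le\alpha(\ell/T)^{s/4}$. □

The privacy error needs more care when $s>1$. The accuracy of a threshold depends on the residuals accumulated in its node, and those residuals depend on all earlier thresholds. This feedback turns out to be sublinear.

**Lemma 4** *For all steps $i$, $[e_i\mathbf 1_{\{i\le i_*\}}]_q\lesssim\alpha T^\gamma$. For all $i\le2T$, $\mathbb E\big(\|v_i\|_K\mathbf 1_{\{i_*=\infty\}}\big)\lesssim T\alpha$.*

*Proof.* By (7),

$$e_i=\sum_{I\in\Pi(i)}S\Big(\Theta_I(U_I)-P_J\sum_{l\in I}u_l\Big)-S(\mathrm{Id}-P_J)\sum_{l<i}u_l. \tag{12}$$

The last term has norm $\lesssim T2^{-\beta J}\le T/n\le\alpha$. It contributes $O(\alpha)$ to $e_i$ and $O(T\alpha)$ to $v_i$.

*Case $s<1$.* The term of node $I$ in (12) is $Sb_I$. Since $\gamma<\beta-1/2$ and $T/N\le\alpha$, (8) yields

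$$[Sb_I]_q\lesssim\sigma_I\sum_j2^{(1/2-\beta+\gamma)j}\lesssim\alpha\,2^{-(1-\gamma)(A-a)+\gamma h}.$$

Summation over $\Pi(i)$ proves the first claim.

A node of depth $h$ lies in at most $2T2^{-h}$ of the partitions $\Pi(l)$. So $Sb_I$ enters $v_i$ through a deterministic operator of norm at most $2T2^{-h}$. The $b_I$ are independent and centered, so their total contribution to $v_i$ has second moment

$$\lesssim\sum_{a,h}2^h\,T^22^{-2h}\,\alpha^22^{-2(1-\gamma)(A-a)+2\gamma h}\lesssim T^2\alpha^2.$$

This proves the second claim.

*Case $s>1$.* Let $E_i=\max_{l\le i}[e_l\mathbf 1_{\{l\le i_*\}}]_q$. Both claims follow once $E_i\lesssim\alpha$ is shown. Fix $i\ge2$ and $I=\{p,\dots,p+\ell-1\}\in\Pi(i)$. In the rest of the proof, random quantities are multiplied by $\mathbf 1_{\{i\le i_*\}}$.

First we bound the accumulated residual $\widehat R_I=\|\sum_{l\in I}(f_l-f_\rho)\|_\rho$. When (10) is summed over $I$, its last term telescopes to

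$$v_{p+\ell}-v_p=\sum_{l\in I}Q^{p+\ell-1-l}e_l-\sum_{l<p}(\mathrm{Id}-Q^\ell)Q^{p-1-l}e_l.$$

By (9) and $1-(1-\mu)^\ell\le\min\{1,\ell\mu\}$,

$$[L^{1/2}(v_{p+\ell}-v_p)]_q\lesssim E_{i-1}\sum_{k\ge1}\min\{k^{-1/2},\ell k^{-3/2}\}\lesssim\sqrt\ell\,E_{i-1}.$$

The initial error contributes $\lesssim\ell2^{-a(r+1/2)}\le R_I$. Using Lemma 3 and $\alpha\le2^{-ar}$, we obtain

$$[\widehat R_I]_q\lesssim R_I(1+E_{i-1}/\alpha). \tag{13}$$

Since clipping is inactive on $I$, the vector $H=\sum_{l\in I}(u_l-\zeta_l)$ equals $\int\sum_{l\in I}(f_\rho-f_l)\varphi\,d\rho_X$. Hence (2) gives

$$\sum_{\nu\in\Lambda_j}|H_\nu|\le2^{-\beta j}\widehat R_I. \tag{14}$$

Next we bound the error of the node. Put

$$D_I=\sigma_I^{1/s}R_I^{1-1/s}\asymp\sigma_I2^{(1/2-\beta)j_I}.$$

On the levels $j\le j_I$ the error is $b_I$. By (8) and $\gamma<1/2-\beta$, its $[\cdot]_q$ norm there is

$$\lesssim\sigma_I\sum_{j\le j_I}2^{(1/2-\beta)j+\gamma(j_I-j)}\lesssim D_I.$$

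On a coordinate $\nu$ of level $j_I<j\le J$, write $\tau=\tau_{I,j}$. The error is $b_{I,\nu}-\mathrm{cl}_\tau(H_\nu+\zeta^+_{I,\nu}+b_{I,\nu})$. Clipping is 1-Lipschitz and its range has length $2\tau$, so the absolute error is at most

$$(|b_{I,\nu}|-\tau)_++\sqrt{2\tau|H_\nu|}+|\zeta^+_{I,\nu}|.$$

The first term is at most $|b_{I,\nu}|^{1+1/\gamma}\tau^{-1/\gamma}$. By (8), the vector of these terms has $[\cdot]_q$ norm

$$\lesssim\sigma_I\sum_{j>j_I}2^{(1/2-\beta)j-(1-\gamma)(j-j_I)}\lesssim D_I.$$

By (14) and $\gamma<\beta$, the vector of second terms has squared norm at most

$$2\widehat R_I\sum_{j>j_I}\tau_{I,j}2^{-\beta j}\lesssim\sigma_I2^{-2\beta j_I}\widehat R_I\le D_I^2\,\widehat R_I/R_I.$$

Lemma 3 covers the third terms. By (13) and Jensen's inequality, node $I$ therefore contributes to (12) a vector of $[\cdot]_q$ norm

$$\lesssim D_I(1+E_{i-1}/\alpha)^{1/2}+\alpha(\ell/T)^{s/4}. \tag{15}$$

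It remains to sum over the nodes. From the definitions,

$$D_I^s=N^{-1}\omega_a^{-1}2^{a\chi}\,2^{-h((s-1)/2-\gamma)}.$$

If $\chi<0$, then $\omega_a^{-1}2^{a\chi}\le2^{-\gamma a}$, and $1/N\le\alpha^s$ by (4). If $\chi>0$, then $\omega_a^{-1}2^{a\chi}\le T^\chi2^{-\gamma(A-a)}$, and (4) gives

$$T^\chi/N\le\alpha^{-\chi/r+1+(1+s)/(2r)}=\alpha^s.$$

In both cases $D_I^s\le\alpha^s\omega_a2^{-\gamma h}$, whence $\sum_{I\in\Pi(i)}D_I\lesssim\alpha$. Each dyadic length occurs at most twice in $\Pi(i)$, so the last terms of (15) also sum to $O(\alpha)$. Consequently

$$E_i/\alpha\le C(1+E_{i-1}/\alpha)^{1/2},\qquad E_1=0.$$

Induction gives $E_i/\alpha\le C^2+1$. □

**Lemma 5** *There is $C_0=C_0(r,s,c_K)\ge1$ such that a run on any $n\ge1$ samples satisfies $\|\bar f-f_\rho\|_K\le C_0\psi(n)$ with probability at least $3/4$.*

*Proof.* If $\alpha>\alpha_0$, the error is at most $1\le\alpha/\alpha_0$. Suppose $\alpha\le\alpha_0$.

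We have $v_{i+1}-v_i=e_i-Lv_i$ and $\|(\mathrm{Id}-Q^{i-1})f_\rho\|_K\le1$. So by (10), the event $i_*=i$ forces $\|W_i+e_i-Lv_i\|_K>1$. By (9) and Lemmas 3 and 4,

$$[(W_i+e_i-Lv_i)\mathbf 1_{\{i\le i_*\}}]_q\lesssim\alpha T^\gamma\ln(2T)\lesssim T^{-r/2}.$$

Markov's inequality and a union bound give $\Pr\{i_*<\infty\}\lesssim T^{1-qr/2}\le1/T$. This probability is at most $1/8$ when $\alpha_0$ is small.

On $\{i_*=\infty\}$, averaging (10) over $B_A$ gives

$$\|\bar f-f_\rho\|_K\lesssim T^{-r}+\frac1T\sum_{i\in B_A}\|W_i\|_K+\frac{\|v_{2T}\|_K+\|v_T\|_K}T.$$

Restricted to this event, the right side has expectation $O(\alpha)$ by (4) and Lemmas 3 and 4. Markov's inequality completes the proof. □

The main result can now be proved.

**Theorem 2** *Let $K$ have exponent $s$, and let $r>0$, $s\ne1$, $\chi\ne0$. In either privacy model, for every $\rho\in\mathcal P_r$, $t\ge1$, $0<\epsilon\le1$ and $0<\delta<1$, with confidence $1-\delta$,*

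$$\|f_{t,\mathcal A}-f_\rho\|_K\le C\Big(t^{-\frac r{2r+1+s/2}}+N_t^{-\theta}\Big)\ln\frac2\delta, \tag{16}$$

*where $C$ depends only on $r,s,c_K$. In particular, $[f_{t,\mathcal A}-f_\rho]_2\lesssim\psi(t)$.*

*Proof.* The last completed epoch has length $n>t/4$. By (3), $\psi(n)\ge n^{-r/(r+1)}$ and $\psi(n/u)\le u^{r/(r+1)}\psi(n)$ for $u\ge1$.

For $l<l_*$, the first inequality and $\Delta_l<1$ imply $n_l\ge1$. Hence $n_l\ge\frac12c_rn2^{-l(1+1/r)}$, and the second inequality gives $C_0\psi(n_l)\le\Delta_l/3$.

By Lemma 5 and Hoeffding's inequality, with probability at least $1-e^{-2^l}$ more than half of the $8\cdot2^l$ outputs lie within $\Delta_l/3$ of $f_\rho$. The ball defining $F_l$ then has radius at most $2\Delta_l/3$ and contains one of these outputs. Thus $\|F_l-f_\rho\|_K\le\Delta_l$.

Let $l_0$ be the smaller of $l_*$ and the first $l\ge0$ with $2^l\ge\ln(2/\delta)$. With probability at least $1-\delta$, the last bound holds for all $l_0\le l<l_*$. Also $\|G_{l_*}-f_\rho\|_K\le1\le\Delta_{l_*}$. Projection onto a ball containing $f_\rho$ does not increase the distance to $f_\rho$, so downward induction gives $\|G_{l_0}-f_\rho\|_K\le\Delta_{l_0}$.

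Finally, $\|G_0-G_{l_0}\|_K\le\sum_{l=1}^{l_0}\Delta_l\le2\Delta_{l_0}$ and $2^{l_0}\le2\ln(2/\delta)$. This proves (16). The moment bound follows by integrating the tail. □

A kernel of exponent $s$ also has every exponent in $(s,2)$, and $\mathcal P_r\subset\mathcal P_{r'}$ for $r'<r$. Hence in the critical cases $s=1$ and $\chi=0$, the bound (16) can be achieved with an arbitrarily small loss in the exponents.

## 5. Lower Bound Analysis

In either privacy model, define

$$\mathcal R_t=\inf_F\sup_{\rho\in\mathcal P_r}\big(\mathbb E\|F-f_\rho\|_K^2\big)^{1/2}.$$

The infimum is over all $\epsilon$-private estimators based on $t$ samples, online or not. Constants in this section may depend on $K,r,s$.

We use families $\rho_w\in\mathcal P_r$, $w\in[-1,1]^k$, with labels $y=\pm1$ and regression functions $f_w$ satisfying $\|f_w\|_K\le1/2$. Their densities with respect to a fixed finite measure are

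$$p_w(x,y)=\varrho_w(x)\,\frac{1+yf_w(x)}2,\qquad \tfrac12\le\varrho_w\le\tfrac32,$$

where $\varrho_w$ and $f_w$ are polynomial in $w$. Let $\Gamma=\nabla_w\ln p_w$ be the score, and put

$$\kappa_1=\sup_w\sup_{|u|=1}\mathbb E_w|\langle u,\Gamma\rangle|,\qquad \kappa_2^2=\sup_w\mathbb E_w|\Gamma|^2.$$

**Lemma 6** *Suppose $g_1,\dots,g_k\in\mathcal H_K$ satisfy $\|\sum_jc_jg_j\|_K\le B|c|$ for all $c\in\mathbb R^k$, and $\langle\partial_jf_w,g_j\rangle_K\ge\Delta>0$ for all $j,w$. Then*

$$\mathcal R_t\ge\frac{k\Delta}{B\big(\pi\sqrt k+\min\{2N_t\kappa_1,\sqrt t\,\kappa_2\}\big)}.$$

*The bound with $\sqrt t\,\kappa_2$ also holds without privacy.*

*Proof.* Let $O$ be the output, together with all messages in the local model. By projection we may assume $\|F\|_K\le1$. Give $w$ the prior density $\lambda(w)=\prod_j\cos^2(\pi w_j/2)$, for which $\mathbb E|\nabla\ln\lambda|^2=\pi^2k$. Set $V=\sum_{i\le t}\mathbb E[\Gamma(z_i)\mid O,w]$. Integration by parts in $w$ and the Cauchy–Schwarz inequality give

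$$k\Delta\le\mathbb E\sum_j\langle F-f_w,g_j\rangle_K\,(V_j+\partial_j\ln\lambda)\le B\,[F-f_w]_2\,\big([V]_2+\pi\sqrt k\big).$$

Jensen's inequality gives $[V]_2\le\sqrt t\,\kappa_2$.

For the other bound, fix $w$. Suppose $O'$ is obtained from $z\sim\rho_w$ by a channel whose output laws for any two inputs agree within a factor $e^\epsilon$. The joint law of $(z,O')$ then has a density $D\in[e^{-\epsilon},e^\epsilon]$ with respect to the product of its marginals. Since $\mathbb E_w\Gamma=0$,

$$\big|\mathbb E_w[\Gamma(z)\mid O']\big|=\Big|\int\Gamma(z)\big(D(z,O')-1\big)\,d\rho_w(z)\Big|\le2\epsilon\kappa_1. \tag{17}$$

In the central model, (17) applies to each channel $z_i\mapsto O$ after averaging over the other samples. So $|V|\le2t\epsilon\kappa_1$.

In the local model, $\mathbb E_w[\Gamma(z_i)\mid O]=\mathbb E_w[\Gamma(z_i)\mid O_{\le i}]$, because later messages depend on $z_i$ only through $O_{\le i}$. These vectors are martingale differences, since $z_i$ is independent of $O_{<i}$. Applying (17) conditionally on $O_{<i}$ gives $[V]_2\le2\sqrt t\,\epsilon\kappa_1$. □

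**Theorem 3** *Let $r>0$ and $0<s<2$. The following hold in either privacy model.*

*(a) If $\dim\mathcal H_K\ge2$, then $\mathcal R_t\gtrsim\min\{1,N_t^{-r/(r+1)}\}$.*

*(b) If $X=[0,1]^d$ and $\mathcal H_K=H^{d/s}(X)$ with equivalent norms, then $\mathcal R_t\gtrsim\min\{1,\psi(t)\}$. If also $s\ne1$ and $\chi\ne0$, then*

$$\mathcal R_t\asymp\min\{1,\psi(t)\}.$$

*Proof.* Write $N=\max\{1,N_t\}$.

*A family with fixed design.* Take orthonormal eigenvectors $g_1,\dots,g_k$ of $L$ with eigenvalues in $[\mu,C\mu]$. Put

$$f_w=\Delta\sum_jw_jg_j,\qquad \Delta=\frac{\mu^r}{2\sqrt k}.$$

Then (1) holds, $\|f_w\|_K\le1/2$, and $B=1$. Since $\Gamma_j=y\Delta g_j(x)/(1+yf_w(x))$,

$$\kappa_1=\Delta\sup_{|u|=1}\Big\|\sum_ju_jg_j\Big\|_{L^1(\rho_X)}\lesssim\frac{\mu^{r+1/2}}{\sqrt k},\qquad \kappa_2\lesssim\mu^{r+1/2}.$$

Lemma 6 shows that

$$\mathcal R_t\gtrsim\mu^r\quad\text{whenever}\quad\min\{N\kappa_1,\sqrt t\,\kappa_2\}\lesssim\sqrt k. \tag{18}$$

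*Part (a).* Choose $x,x'$ with $K_x,K_{x'}$ linearly independent. Give them masses $1-\eta$ and $\eta=N^{-1/(r+1)}/2$. The two positive eigenvalues of $L$ have sum of order $1$ and product of order $\eta$. So the smaller one is $\mu\asymp\eta$. Its unit eigenvector satisfies

$$(1-\eta)g_1(x)K_x+\eta g_1(x')K_{x'}=\mu g_1.$$

Linear independence gives $\|g_1\|_{L^1(\rho_X)}\lesssim\mu$. Thus $\kappa_1\lesssim\mu^{r+1}\lesssim1/N$, and (18) with $k=1$ proves (a).

*Part (b), fixed design.* Fix a nonzero smooth function with integral zero, absolute value at most $1$, and support inside the open unit cube. Divide a fixed cube $\Omega\subset X$ into $k$ equal subcubes, where $k$ is a $d$-th power. Let $\phi_1,\dots,\phi_k$ be the copies of this function translated and dilated to the subcubes. Then

$$\int|\phi_j|\le\frac1k,\qquad \int\phi_j^2\asymp\frac1k,\qquad \Big\|\sum_jc_j\phi_j\Big\|_K\lesssim k^{1/s-1/2}|c|. \tag{19}$$

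The last bound follows from disjoint supports and scaling for integer Sobolev orders, and by interpolation for the others.

For the uniform design, (19) and the min–max principle give $\mu_k\gtrsim k^{-2/s}$. Lemma 1 with $u=1/\mu_k$ gives the reverse inequality. Use the eigenvectors numbered $k+1,\dots,2k$, so that $\mu\asymp k^{-2/s}$. Each of the choices $k\asymp t^{s/(4r+2+s)}$ and $k\asymp N^{s/(2r+1+s)}$ satisfies the condition in (18). They give, respectively,

$$\mathcal R_t\gtrsim t^{-\frac r{2r+1+s/2}},\qquad \mathcal R_t\gtrsim N^{-\frac{2r}{2r+1+s}}. \tag{20}$$

*Part (b), varying design.* Let $L_0$ be the operator of the uniform design and $g$ a unit eigenvector for its largest eigenvalue. After a change of sign, $g$ is bounded below by a positive constant on some cube $\Omega$. Take the functions $\phi_j$ on this cube. For a small constant $\tau\le1/2$, define the design density

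$$\varrho_w=1+\tau\sum_jw_j\phi_j.$$

Its operator is $L_w=L_0+\tau\sum_jw_jM_j$, where $M_jf=\int\phi_j(x)f(x)K_x\,dx$ and $\|M_j\|\le1/k$. Let $p=\lceil r\rceil$ and

$$f_w=\tfrac12L_w^p\,g.$$

Then $\rho_w\in\mathcal P_r$ and $\|f_w\|_K\le1/2$.

We have $\|L_w^{p-1}g-L_0^{p-1}g\|_\infty\le p\tau$. So $\tau$ can be fixed, independently of $k$ and $w$, such that $L_w^{p-1}g\gtrsim1$ on $\Omega$. Now

$$\partial_jf_w=\frac\tau2\sum_{l=0}^{p-1}L_w^lM_jL_w^{p-1-l}g,\qquad \|\partial_jf_w\|_K\le\frac pk.$$

The inner product of the summand $l=0$ with $\phi_j$ is $\int\phi_j^2\,L_w^{p-1}g\,dx\gtrsim1/k$. For $l\ge1$ the inner product is

$$\int\phi_j\,\big(L_w^{l-1}M_jL_w^{p-1-l}g\big)\,\varrho_w\,dx,$$

which has absolute value at most $2/k^2$. So for $k$ above a constant, Lemma 6 applies with $g_j=\phi_j$, $\Delta\asymp1/k$ and $B\asymp k^{1/s-1/2}$.

Moreover $\|\partial_jp_w\|_{L^1}\lesssim1/k$, whence $\kappa_1\lesssim\sup_{|u|=1}\sum_j|u_j|/k=k^{-1/2}$. Taking $k\asymp N$ yields

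$$\mathcal R_t\gtrsim\frac1{k^{1/s-1/2}\,(\sqrt k+N/\sqrt k)}\asymp N^{-1/s}. \tag{21}$$

Part (a), (20) and (21) give the lower bound in (b). The upper bound follows from Theorem 2 and the zero estimator. □

The first bound in (20) holds without privacy, and its exponent tends to zero with $r$. Hence no uniform polynomial rate follows from $\|f_\rho\|_K\le1$ alone. Some condition on the kernel is also unavoidable, as a packing argument in the style of [28] shows; compare [12].

**Proposition 1** *For every $r>0$ and every sequence $a_t\in(0,1]$ tending to zero, there is a Mercer kernel on a compact metric space with $\mathcal R_t\ge a_t/3$ for all $t$.*

*Proof.* Take orthonormal vectors $h_{t,i}\in\ell^2$, $t\ge1$, $1\le i\le\lceil2e^t\rceil$. Let $X$ consist of $0$ and the points $x_{t,i}=a_t^{1/(2r)}h_{t,i}$. This set is compact. Give it the linear kernel.

Fix $t$. Let $f_i=a_t\langle h_{t,i},\cdot\rangle$, and let $\rho_i$ be the point mass at $(x_{t,i},f_i(x_{t,i}))$. Then (1) holds with $f_{\rho_i}=f_i$. The balls of radius $a_t/2$ around the $f_i$ are disjoint. So under $\rho_1$, one of them, say the $i$-th, contains $F$ with probability at most $e^{-t}/2$. Changing all $t$ samples multiplies this probability by at most $e^{t\epsilon}\le e^t$. Under $\rho_i$ the error therefore exceeds $a_t/2$ with probability at least $1/2$. □

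## 6. Conclusion

A one-pass kernel algorithm has been given that protects its entire output sequence (Theorem 1) and converges in the RKHS norm with confidence factor $\ln(2/\delta)$ (Theorem 2). For Sobolev kernels outside the two critical cases, its rate is optimal in both $t$ and $\epsilon$, in both privacy models (Theorem 3).

For fixed $\epsilon$, central privacy preserves the non-private minimax rate, because $\theta>r/(2r+1+s/2)$. Under local privacy, with $t\epsilon^2\ge1$, the exact rate for the Gaussian kernel on a cube is $(t\epsilon^2)^{-r/(2r+2)}$. For Sobolev kernels with $s>1$, the privacy term stops improving at $r=(s+1)/(2s-2)$. For example, the kernel $e^{-|x-x'|}$ on $[0,1]^3$ has exact local rate $(t\epsilon^2)^{-1/3}$ for every $r>5/2$, although its non-private exponent tends to $1/2$.

In the critical cases $s=1$ and $\chi=0$, the exponents are determined but possible logarithmic factors are not. The algorithm also requires $r$ and $s$ as inputs, and adaptation to an unknown $r$ remains open.
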